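\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{url,hyperref,microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\title[Universal approximation under partial equivariance]{A dimension threshold for universal approximation under partial equivariance}
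\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we ask whether partially equivariant operators can be approximated by implementable operators that obey the same constraint.
We work with the P-GENEOs of Ferrari, Frosini, Quercioli and Tombari, on semialgebraic data, with admissible transformations in a compact Lie group $G$.
If $\dim G\le 1$, or if the admissible set has an interior point, we prove that smooth P-GENEOs and explicit template operators are dense, and we give an algorithm that constructs finite $\eps$-nets.
If $\dim G\ge 2$, we construct a data set and finitely many admissible transformations such that some P-GENEO takes the values $0$ and $1$ at two measurements, while no $C^1$, o-minimal or computable P-GENEO distinguishes them.
In particular, no neural architecture is universal for exact partial equivariance under translations of images or rotations of space.
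\end{abstract}

\maketitle

\section{Introduction}

A basic requirement in Geometric Deep Learning is that building a symmetry into a model should not exclude the functions one wants to learn.
For a compact group this requirement can always be met.
One approximates an equivariant map by a polynomial or a neural network, averages over the group, and obtains an approximation that is exactly equivariant \cite{Yarotsky}.

Many symmetries, however, hold only for some transformations and on some of the data.
Ferrari, Frosini, Quercioli and Tombari \cite{FFQT} illustrate this with a handwritten `6', which survives a slight tilt but not a half turn.
Their model consists of a set $\Phi$ of measurements, a set $S$ of admissible transformations, which need not be a group, and a set $\Phi'$ containing the transformed measurements.
The non-expansive operators that respect $S$ on $\Phi$ are called Partial Group Equivariant Non-Expansive Operators (P-GENEOs), after the GENEOs of \cite{BFGQ}.
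The central theorem of \cite{FFQT} states that the space of P-GENEOs is compact when the spaces of measurements are.
Its motivation is computational: a finite list of P-GENEOs then approximates all the others.

Compactness does not say what the members of such a list look like, or how to find them.
Averaging no longer helps, since it would confuse `6' with `9'.
The aim of this article is to decide when the list can be made of operators that we are able to write down.
We assume that $S$ lies in a compact Lie group $G$ acting on a finite-dimensional space of signals, and that all objects are described by finitely many polynomial inequalities with computable coefficients.
The answer is governed by the dimension of $G$:
\begin{enumerate}
\item If $\dim G\le1$, or if $S$ has an interior point in $G$, every P-GENEO is a uniform limit of smooth P-GENEOs.
It is also a limit of P-GENEOs that compare the input with finitely many templates, and an algorithm constructs a finite $\eps$-net of these for every $\eps$ (Theorems \ref{thm_density} and \ref{thm_algorithm}).
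\item If $\dim G\ge2$, there are a data set and a finite set $S$ of arbitrarily small transformations for which all of this fails.
Some P-GENEO takes the values $0$ and $1$ at two given measurements.
Yet a continuous function obeying the constraint takes equal values there as soon as it is $C^1$, or computable, or a standard neural network with arbitrary real weights (Theorem \ref{thm_obstruction}).
This already happens for translations of periodic images with $7\times7$ Fourier modes.
\item Consequently, universal approximation holds for all partial symmetries in $G$ if and only if $\dim G\le1$ (Corollary \ref{cor_dichotomy}).
\end{enumerate}
Thus the programme of finite approximation can be carried out for the rotated digits of \cite{FFQT}, whereas for translations of images or rotations of space no architecture can carry it out in general.

Both directions rest on the way in which constraints propagate along chains of admissible transformations.
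For (1), we show that the pseudo-metric defined by these chains is stable when $\Phi$ is slightly enlarged, which leaves room for smoothing.
For (2), we use one direction in $G$ to hold a position and another to verify a solution of a Diophantine equation.

\section{Related work}

Universal approximation under full group equivariance is well developed.
It can be obtained by averaging \cite{Yarotsky} or from invariants that separate orbits \cite{DG}, and rates are known for several architectures \cite{SHLSD}.
Linear GENEOs on finite domains are described by the representation theorems of \cite{BBBFQ,CFQ}.
All these results use an action of a whole group.

For partial symmetries, the layers of \cite{RL} are in general only approximately equivariant, and those of \cite{KKYL} let the range of the symmetry depend on the input.
Equivariant layers for the local symmetries of a bounded domain are studied in \cite{IJP}.
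Petrache and Trivedi \cite{PT} bound the generalization and approximation errors caused by imposing a partial or approximate symmetry.
To our knowledge, it was not known whether exactly partially equivariant operators of a tractable kind are dense among all P-GENEOs.

We know of two related kinds of negative result.
Continuous canonicalization is impossible for many groups \cite{DLS}, and restricting to a class of maps, such as analytic ones, can force equivariance under a larger group than the one imposed \cite{HBB}.
These concern a particular method or class of maps.
Our obstruction applies to all computable functions at once, and in this respect it resembles the finite sets of tiles that admit only non-computable tilings \cite{Myers}.

Several ingredients come from elsewhere.
We use the standard quotient pseudo-metric \cite{BBI} and McShane's extension formula \cite{McShane}.
Our template operators are a partial version of max filtering \cite{CIMP}.
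The argument with gaps in Lemma \ref{lem_classes} is of the type used for systems of isometries of the line \cite{GLP}.
Section \ref{sec_obstruction} uses the singular covers of Kreisel and Lacombe \cite{KL} and Matiyasevich's nine unknowns theorem \cite{Jones}.
The use of approximate solutions of Diophantine equations in analysis goes back to Richardson \cite{Richardson}, and arithmetic is recovered from incommensurable subgroups of the line, by a different method, in \cite{HT}.

\section{Mathematical setting}

\subsection{Data sets and operators}

Let $X$ be a set and let $\R_b^X$ be the space of bounded real functions on $X$, with the uniform norm $\|\cdot\|$.
The group $\Aut(X)$ of bijections of $X$ acts on it isometrically by $\p s:=\p\circ s$.
We recall two notions from \cite{FFQT}.
A \textbf{perception triple} $(\Phi,\Phi',S)$ consists of $\Phi,\Phi'\subseteq\R_b^X$ and $S\subseteq\Aut(X)$ with $\Phi S\subseteq\Phi'$.
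A \textbf{P-GENEO} from it to a triple $(\Psi,\Psi',Q)$ consists of non-expansive maps $F\colon\Phi\to\Psi$ and $F'\colon\Phi'\to\Psi'$ and of a map $T\colon S\to Q$, preserving those products and inverses that stay in $S$, such that $F'(\p s)=F(\p)T(s)$.
If $\id\in S$, then $\Phi\subseteq\Phi'$ and $F=F'|_\Phi$, so we write $F$ for both maps.

A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.
These numbers form a real closed field.
A function is \emph{computable} if an algorithm approximates its value to any requested accuracy, given access to rational approximations of the argument \cite{Weihrauch}.
A \emph{semialgebraic} set is a finite Boolean combination of sets given by polynomial inequalities.
We call it \textbf{effective} if the polynomials can be chosen with computable coefficients.
The same words apply to maps, through their graphs.
We use the following consequences of the Tarski--Seidenberg theorem \cite{BPR}:
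\begin{itemize}
\item sets defined by first-order formulas from semialgebraic (or effective) sets are semialgebraic (or effective);
\item a non-empty semialgebraic set defined over a real closed field $\K\subseteq\R$ has a point with coordinates in $\K$ (the \emph{transfer principle});
\item first-order sentences are decidable over the real closure of any ordered field in which arithmetic and comparisons can be carried out by an algorithm.
\end{itemize}
The last statement applies to a field generated by finitely many computable numbers.
Indeed, a transcendence basis and one minimal polynomial are a finite amount of information that decides equality, and the sign of a non-zero element is found numerically.

Throughout, we fix a group $G\subseteq\Aut(X)$ and a finite-dimensional $G$-invariant subspace $V\subseteq\R_b^X$ with a chosen basis.
We assume that $G$ acts faithfully on $V$ as a compact group of matrices, and that this group and the norm of $V$ are effective.

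\begin{ex}\label{ex_spaces}
These assumptions hold for the rotations of a disc and for the rotations of the sphere $S^2$, acting on polynomials of bounded degree.
They also hold for the translations of $(\R/2\pi\Z)^2$, acting on trigonometric polynomials of bounded degree.
The groups have dimensions $1$, $3$ and $2$, respectively.
If the assumptions hold for $V$, they hold for the space $V^n\subseteq\R_b^{X\times\{1,\dots,n\}}$ of signals with $n$ channels.
\end{ex}

\begin{defn}
A \textbf{semialgebraic triple} is a perception triple in which $\Phi,\Phi'\subseteq V$ and $S\subseteq G$ are non-empty compact semialgebraic sets and $\id\in S$.
It is \textbf{effective} if the three sets are.
A real function $F$ on $\Phi'$ or on $V$ is \textbf{invariant} if
\[
F(\p s)=F(\p)\qquad\text{for every }\p\in\Phi,\ s\in S.
\]
We denote by $\F$ the space of invariant non-expansive functions $\Phi'\to[0,1]$, with the uniform distance.
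\end{defn}

Thus $\F$ is the space of P-GENEOs whose outputs are measurements on a single point, with $\Psi=\Psi'=[0,1]$.
We state our results for $\F$, and pass to operators whose outputs are images in Remark \ref{rem_outputs}.

\begin{defn}
A \textbf{template operator} is a function of the form
\[
H(\p)=\min_{1\le i\le n}\Big(c_i+\min_{g\in K_i}\|\p-\p_i g\|\Big),
\]
where $c_i\in\R$, $\p_i\in V$, and the sets $K_i\subseteq G$ are non-empty, compact and semialgebraic.
\end{defn}

Template operators are non-expansive and semialgebraic.

\subsection{Pseudo-metrics defined by chains}

Fix a semialgebraic triple.

\begin{defn}\label{def_chain}
A \textbf{move} replaces a point $\psi\in D$ by $\psi g$, where $(D,g)$ is one of the pairs $(\Phi,s)$ or $(\Phi s,s^{-1})$, with $s\in S$.
A \textbf{chain} from $\psi$ to $\p$ is a sequence
\[
\psi=\psi_0,\ \psi_0',\ \psi_1,\ \psi_1',\ \dots,\ \psi_n,\ \psi_n'=\p
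\]
in $V$ in which each $\psi_i$ with $i\ge1$ is obtained from $\psi_{i-1}'$ by a move.
Its \textbf{cost} is $\sum_i\|\psi_i-\psi_i'\|$.
We write $d(\psi,\p)$ for the infimum of these costs, and $d^{(n)}(\psi,\p)$ for the infimum over chains with at most $n$ moves.
The \textbf{class} of $\p$ is the set $\{\psi:d(\psi,\p)=0\}$.
\end{defn}

Clearly $d$ is a pseudo-metric with $d(\psi,\p)\le\|\psi-\p\|$.
A chain between points of $\Phi'$ lies in $\Phi'$.
Hence a function on $\Phi'$, or on $V$, is invariant and non-expansive if and only if it is non-expansive with respect to $d$.
Applying this to the distance from an orbit, we get
\begin{equation}\label{eq_orbit}
\dist(\psi,\p G)\le d(\psi,\p),
\end{equation}
where $\dist$ always refers to the norm.
In particular, the class of $\p$ is a closed subset of $\p G$.
Both the class and its complement are closed under moves.

For $r>0$, let $\Phi_r:=\{\p\in V:\dist(\p,\Phi)\le r\}$.
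Applying Definition \ref{def_chain} to the semialgebraic triple $(\Phi_r,\Phi_rS,S)$, we obtain \textbf{$r$-moves}, \textbf{$r$-chains} and a pseudo-metric $d_r\le d$.
This pseudo-metric increases as $r$ decreases, and it also satisfies \eqref{eq_orbit}.
The two ends of an $r$-move are at $d$-distance at most $2r$.

\section{Approximation of P-GENEOs}\label{sec_approximation}

In this section we consider a semialgebraic triple such that $\dim G\le1$ or $S$ has an interior point in $G$.
A semialgebraic subset of a curve is finite unless it has an interior point, so one of the following holds:
\begin{enumerate}
\item[(I)] $S$ has an interior point $s_0$;
\item[(II)] $\dim G=1$ and $S$ is finite.
\end{enumerate}

\subsection{Stability of the chain pseudo-metric}

\begin{lem}\label{lem_classes}
Every class $C$ is semialgebraic.
In case \textup{(II)}, the boundary $\partial C$ of $C$ in the $G$-orbit $O$ containing it is finite.
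\end{lem}

\begin{proof}
Consider case (I).
If $\p\notin\Phi S$, the function $\min\{t,\|\cdot-\p\|\}$ is invariant for small $t>0$, so the class of $\p$ is $\{\p\}$.
Any other class lies in $\Phi S$ and therefore equals $(C\cap\Phi)S$.
If $\chi,\chi g\in\Phi$ and $g$ is close to $\id$, then $gs_0\in S$, so $\chi$, $\chi gs_0$ and $\chi g$ lie in one class.
Since the orbit map $G\to O$ is open, $C\cap\Phi$ is both open and closed in $\Phi\cap O$.
It is thus a union of connected components of a semialgebraic set, and the statement follows.

In case (II) we may assume that $O$ is infinite.
It is then a finite union of disjoint circles, which we endow with a $G$-invariant length.
The boundaries in $O$ of the finitely many sets $D\cap O$, with $(D,g)$ as in Definition \ref{def_chain}, form a finite set $B$.
Suppose that $\partial C$ is infinite.
Then $O\setminus C$ has infinitely many components, which we call gaps, and their total length is finite.
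Only finitely many gaps are whole circles or have a point of $B$ in their closure.
Choose a gap shorter than all of these, and let $R\subseteq C$ be the finite set of endpoints of the gaps having the same length as the chosen one.

If such a gap $J$ has an endpoint in $D$, its closure lies in $D$, because it avoids $B$.
Then $Jg$ is a gap of the same length.
Hence $R$ is closed under moves.
Let $t>0$ be smaller than all the non-zero numbers $\dist(p,D)$ with $p\in R$.
If $\psi\in D$ and $\dist(\psi,R)<t$, a point of $R$ nearest to $\psi$ lies in $D$, so $\dist(\psi g,R)\le\dist(\psi,R)$.
As moves are reversible, $\min\{t,\dist(\cdot,R)\}$ is invariant.
It is non-expansive, and hence constant on $C$.
This gives $C=R$, a contradiction.
So $\partial C$ is finite, and $C$ is a finite union of points, arcs and circles.
\end{proof}

An $r$-chain may contain arbitrarily many moves, each with an error of order $r$.
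The next lemma shows that, locally, these errors do not accumulate.

\begin{lem}\label{lem_local}
For every $\p\in V$ there are $\delta>0$ and $K\ge0$ with the following property.
If an $r$-chain from $\psi$ to $\p$ has cost $\ell$, and $\ell,r<\delta$, then $d(\psi,\p)\le\ell+Kr$.
\end{lem}

\begin{proof}
Let $C$ be the class of $\p$ and $O:=\p G$.
Write the chain as in Definition \ref{def_chain} and put $\ell_i:=\sum_{j\ge i}\|\psi_j-\psi_j'\|$.
By \eqref{eq_orbit} for $d_r$, we have $\dist(\psi_i,O)\le\ell_i$.

We first prove the statement under the additional hypothesis $d(\psi,\p)<\delta$.
The function $d(\cdot,\p)$ is continuous, has bounded sublevel sets and vanishes exactly on $C$.
So, given a neighbourhood $N$ of $C$ in $V$, we may take $\delta$ so small that $d(\chi,\p)<3\delta$ implies $\chi\in N$.

\emph{Case} (I).
If $\chi_*\in C\cap\Phi$, the set $\chi_*S\subseteq C$ is a neighbourhood of $\chi_*s_0$ in $O$.
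Hence, for $\chi\in\Phi$ close to $\chi_*$, the points of $O$ nearest to $\chi s_0$ lie in $C$, and
\[
d(\chi,\p)=d(\chi s_0,\p)\le\dist(\chi s_0,O)=\dist(\chi,O).
\]
Choose $N$ so that this inequality holds on $\Phi\cap N$.
If the chain has no move, there is nothing to prove.
Otherwise $\psi_0'$ is within $r$ of a point $\chi s$, with $\chi\in\Phi$ and $s\in S$.
Then $d(\chi,\p)<3\delta$, and so
\[
d(\psi_0',\p)\le r+\dist(\chi,O)\le 2r+\dist(\psi_0',O)\le 2r+\ell_1 .
\]
Thus $d(\psi,\p)\le\ell+2r$.

\emph{Case} (II).
Since $\partial C$ is finite, there is $\tau>0$ such that, for every $p\in\partial C$ and every pair $(D,g)$ of Definition \ref{def_chain}:
\begin{enumerate}
\item[(a)] if $\dist(p,D)\le3\tau$, then $p\in D$;
\item[(b)] if $p\in D$ and $pg\notin\partial C$, then all points of $O$ within $4\tau$ of $pg$ lie in $C$.
\end{enumerate}
Let $N$ consist of the points that are within $\tau$ of $\partial C$ or are equally distant from $C$ and from $O$.
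This is a neighbourhood of $C$.
We also require $\delta\le\tau$.
If $\dist(\psi,C)=\dist(\psi,O)$, then $d(\psi,\p)\le\ell$.
So assume that $\|\psi-p\|\le\tau$ for some $p\in\partial C$.
In this situation $O$ has dimension one, and the stabilizer $G_\p$ is finite.

Write $\psi_i=\psi_{i-1}'g_i$, where $\dist(\psi_{i-1}',D_i)\le r$, and set $u_0:=\id$ and $u_i:=g_1\cdots g_i$.
The points $\psi_iu_i^{-1}$ and $\psi_i'u_i^{-1}$ are the vertices of a polygonal path of length $\ell$ starting at $\psi$.
Therefore $\psi_i$ and $\psi_i'$ are within $2\tau$ of $pu_i$.
Let $k$ be the least index with $pu_k\notin\partial C$, and let $k:=n$ if there is none.
By (a), $pu_{i-1}\in D_i$ for $1\le i\le k$.
We claim that $d(\psi_k,\p)\le\ell_k$.
This is clear if $k=n$.
Otherwise (b) shows that the points of $O$ nearest to $\psi_k$ lie in $C$, so $d(\psi_k,\p)\le\dist(\psi_k,O)\le\ell_k$.

The elements $u_0,\dots,u_{k-1}$ send $p$ into $\partial C$, so they take at most $K_0:=|\partial C|\,|G_\p|$ values.
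If $i\le j<k$ and $u_i=u_j$, the polygonal path gives $\|\psi_i-\psi_j'\|\le\ell_i-\ell_{j+1}$, and hence
\[
d(\psi_i,\psi_{j+1})\le\ell_i-\ell_{j+1}+2r .
\]
Starting from $i=0$ and taking the largest possible $j$ each time, we reach $\psi_k$ in at most $K_0$ steps.
It follows that $d(\psi,\p)\le\ell+2K_0r$.

Finally, we remove the additional hypothesis by assuming $\ell,r<\delta/(K+4)$.
We have $d(\psi_n,\p)\le\ell$.
If $d(\psi_{i+1},\p)\le\ell+Kr$, then $d(\psi_i,\p)\le2\ell+(K+2)r<\delta$.
What we have proved then applies to the part of the chain starting at $\psi_i$, and gives $d(\psi_i,\p)\le\ell+Kr$.
Descending induction on $i$ completes the proof.
\end{proof}

\begin{prop}\label{prop_stability}
As $r\to0$, the pseudo-metrics $d_r$ converge to $d$ uniformly on $\Phi'\times\Phi'$.
\end{prop}

\begin{proof}
Let $\rho:=\sup_r d_r\le d$.
Letting $r\to0$ in Lemma \ref{lem_local}, we see that for each $\p$ there is $\delta>0$ such that
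\begin{equation}\label{eq_local}
\rho(\psi,\p)<\delta\quad\Longrightarrow\quad d(\psi,\p)=\rho(\psi,\p).
\end{equation}
Now fix any $\psi,\p\in V$ and put $\ell:=\rho(\psi,\p)$.
For $0<r\le1$, choose an $r$-chain from $\psi$ to $\p$ of cost at most $\ell+r$.
Running through its segments $[\psi_i,\psi_i']$ at constant speed, we obtain a possibly discontinuous map $c_r\colon[0,1]\to V$ with
\[
c_r(0)=\psi,\qquad c_r(1)=\p,\qquad d_r(c_r(t),c_r(t'))\le(\ell+r)|t-t'|.
\]
All these maps take values in the ball of radius $\|\psi\|+\ell+1$.
By Tychonoff's theorem they have a cluster point $c$, as $r\to0$, for the topology of pointwise convergence.
Each $d_{r_0}$ is continuous, and $d_{r_0}\le d_r$ for $r\le r_0$.
Hence $\rho(c(t),c(t'))\le\ell|t-t'|$.

By \eqref{eq_local}, the function $u(t):=d(\psi,c(t))$ satisfies $|u(t')-u(t)|\le\ell|t'-t|$ for every $t$ and all $t'$ close enough to $t$.
So $u$ is continuous and its Dini derivatives are at most $\ell$ everywhere.
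This gives $d(\psi,\p)=u(1)\le\ell$.
Thus $\rho=d$, and the convergence is uniform on compact sets by Dini's theorem.
\end{proof}

\subsection{Universal approximation and finite nets}

\begin{thm}\label{thm_density}
Consider a semialgebraic triple such that $\dim G\le1$ or $S$ has an interior point.
Then the P-GENEOs that are restrictions of $C^\infty$ functions on $V$ are dense in $\F$.
So are the P-GENEOs that are restrictions of template operators.
\end{thm}

\begin{proof}
Given $F\in\F$ and $0<r\le1$, define on $V$
\[
F_r(\p):=\min\Big\{1,\ \min_{\psi\in\Phi'}\big(F(\psi)+d_r(\p,\psi)\big)\Big\}.
\]
This function is non-expansive, takes values in $[0,1]$ and is unchanged by $r$-moves.
Since $F$ is non-expansive for $d$, Proposition \ref{prop_stability} shows that $F_r\to F$ uniformly on $\Phi'$.

Let $k$ be a smooth $G$-invariant probability density on $V$, supported in the ball of radius $r$.
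The function $\p\mapsto\int F_r(\p+v)k(v)\,dv$ is smooth and non-expansive, takes values in $[0,1]$ and is within $r$ of $F_r$.
It is invariant, because $F_r(\p s+vs)=F_r(\p+v)$ whenever $\p\in\Phi$, $s\in S$ and $\|v\|\le r$.
This proves the first statement.

For the second, take $0<\kappa<1$ and a $(\kappa r/2)$-net $\p_1,\dots,\p_n$ of $\Phi'$.
Let $A$ be the union of the classes of these points with respect to $d_r$, and set
\[
H(\p):=\min_{\psi\in A}\big((1-\kappa)F_r(\psi)+\|\p-\psi\|\big).
\]
The function $F_r$ is constant on each class, and the classes are semialgebraic by Lemma \ref{lem_classes} applied to $\Phi_r$.
So $H$ is a template operator.
If $\p\in\Phi'$ and $\psi$ attains the minimum, then
\[
(1-\kappa)F_r(\p)+\kappa\|\p-\psi\|\le H(\p)\le(1-\kappa)F_r(\p)+\kappa r .
\]
Hence $H(\p)\in[0,1]$, $|H(\p)-F_r(\p)|\le\kappa$ and $\|\p-\psi\|\le r$.
By the last inequality, if $\p\mapsto\p g$ is a move, then $\psi\mapsto\psi g$ is an $r$-move.
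So $\psi g\in A$ and $H(\p g)\le H(\p)$.
As moves are reversible, $H$ is invariant.
\end{proof}

\begin{thm}\label{thm_algorithm}
Assume in addition that the triple is effective.
Then there is an algorithm that, given a rational $\eps>0$, outputs finitely many computable template operators that belong to $\F$ and form an $\eps$-net of $\F$.
\end{thm}

\begin{proof}
Let $\K$ be the real closure of the field generated by the coefficients defining $G$, the norm and the triple.
Whether a formula over $\K$ describes a template operator whose restriction lies in $\F$ is a first-order question.
So we can enumerate such operators as $H_1,H_2,\dots$.
They are computable, since they are non-expansive and we can decide inequalities for their values at rational points.
They are also dense in $\F$.
Indeed, take an operator given by Theorem \ref{thm_density} and regard its coefficients as variables.
Require that it remain a template operator in $\F$, and that its values on a fine net of $\K$-points of $\Phi'$ remain in given short rational intervals.
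By the transfer principle, these conditions have a solution in $\K$.

The algorithm first finds an $(\eps/3)$-net $\p_1,\dots,\p_k$ of $\Phi'$ with coordinates in $\K$.
The compact semialgebraic sets
\[
B_n:=\{v\in[0,1]^k:\ |v_i-v_j|\le d^{(n)}(\p_i,\p_j)\text{ for all }i,j\}
\]
decrease with $n$.
Their intersection is the set of vectors $(F(\p_i))_i$ with $F\in\F$, since each vector $v$ in it is realized by $\min\{1,\min_i(v_i+d(\cdot,\p_i))\}$.
By compactness there is an $n$ such that every vector of $B_n$ is at distance less than $\eps/3$, in the maximum norm, from one of the vectors $(H_j(\p_i))_i$ with $j\le n$.
This condition is decidable for each $n$, so the algorithm can search for it.
When it holds, $H_1,\dots,H_n$ form an $\eps$-net of $\F$.
\end{proof}

\section{P-GENEOs that cannot be approximated}\label{sec_obstruction}

In this section we assume that $m:=\dim G\ge2$, that some point of $V$ has finite stabilizer, and that $\dim V\ge m+26$.
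Having finite stabilizer is an open condition, so we can fix such a point $\p_0$ with rational coordinates.

We also fix one-parameter subgroups $h_1,\dots,h_m$ of $G$ such that the vectors $h_j'(0)$ form a basis of the Lie algebra and the entries of $h_j(t)$ are trigonometric polynomials with computable coefficients.
They exist for the following reason.
Every element of the Lie algebra is tangent to a torus, so there is a basis of matrices $A$ with $\exp(2\pi A)=\id$.
These satisfy $A\prod_{k=1}^n(A^2+k^2\,\id)=0$ for large $n$.
By the transfer principle, some basis with computable entries satisfies the same equation, and we exponentiate it.

\subsection{A method to construct perception triples}

In a perception triple, every element of $S$ acts on all of $\Phi$.
We first show that transformations with different domains can be encoded in this form.

\begin{defn}
A \textbf{gluing system} consists of finitely many compact effective sets $A_i\subseteq V$, called \textbf{sheets}, and finitely many \textbf{gluings} $(i,j,D,g)$.
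Here $D\subseteq A_i$ is non-empty, compact and effective, $g\in G$ has computable entries, and $Dg\subseteq A_j$.
A \textbf{solution} is a family of continuous functions $f_i\colon A_i\to\R$ such that $f_i(\p)=f_j(\p g)$ on $D$ for every gluing.
The \textbf{size} of the system is the largest of the numbers $\|\p-\p_0\|$, for $\p$ in a sheet, and of the operator norms $\|g-\id\|$.
\end{defn}

Sheets may overlap, and a solution need not agree on the overlaps.

\begin{lem}\label{lem_placement}
For every $n$ and every neighbourhood $W$ of $\id$ in $G$ there is $\varrho>0$ with the following property.
Consider a gluing system of size less than $\varrho$, with at most $n$ sheets and between $1$ and $n$ gluings.
Then there are an effective triple, with $S\subseteq W$ finite, and computable elements $\sigma_i\in G$, with $A_i\sigma_i\subseteq\Phi'$, such that the formula $f_i(\p)=F(\p\sigma_i)$ is a bijection between continuous invariant functions on $\Phi'$ and solutions.
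Lipschitz solutions correspond to Lipschitz functions.
\end{lem}

\begin{proof}
A gluing with $i=j$ can be replaced by a new sheet $D$, glued to $A_i$ once by $\id$ and once by $g$.
So we may assume that $i\ne j$ in every gluing, and that there are at most $4n$ sheets and gluings in all.
Let $\omega:=h_1(t)$ for a small rational $t\neq0$.
This element has infinite order, so the points $\p_0\omega^k$, $k\in\Z$, are distinct.
Assign to the sheets and to the gluings pairwise different elements $\sigma_i$ and $a_e$ of the set $\{\omega^{3^k}:1\le k\le4n\}$.
For a gluing $e=(i,j,D_e,g)$, put $S_e:=\{a_e\sigma_i,\ a_eg\sigma_j\}$.
Define
\[
\Phi:=\bigcup_eD_ea_e^{-1},\qquad S:=\{\id\}\cup\bigcup_eS_e,\qquad \Phi':=\Phi S\cup\bigcup_iA_i\sigma_i .
\]
We have $S\subseteq W$ if $t$, and then $\varrho$, are small enough.

The set $\Phi'$ is the union of the compact pieces
\[
A_i\sigma_i,\qquad D_ea_e^{-1},\qquad D_ea_e^{-1}s\quad(s\in S_{e'},\ e'\ne e).
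\]
They lie within $O(\varrho)$ of the points $\p_0\sigma_i$, $\p_0a_e^{-1}$ and $\p_0a_e^{-1}a_{e'}\sigma_l$, respectively, where $l$ is one of the two sheets of $e'$.
These points are distinct, since an integer has only one expansion in base $3$ with digits $0,\pm1$.
For small $\varrho$ the pieces are therefore disjoint.

For $\p\in D_e$, invariance under $S_e$ says that $F(\p a_e^{-1})=F(\p\sigma_i)=F(\p g\sigma_j)$.
This is the equation of the gluing $e$, and it determines $F$ on the pieces of the second kind.
The remaining conditions determine $F$ on the pieces of the third kind, once on each, and impose nothing else.
A function that is continuous, or Lipschitz, on each of finitely many disjoint compact sets has the same property on their union.
\end{proof}

\subsection{Arithmetic from partial rotations}

Let $\alpha\in\{\sqrt2,\sqrt3\}$ and $0\le\gamma\le1/2$.
We say that a function $u\colon\R\to\R$ is \textbf{$(\alpha,\gamma)$-periodic} if
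\[
u(y+1)=u(y)\ \text{ for all }y,\qquad u(y+\alpha)=u(y)\ \text{ for }|y|\le\tfrac12-\gamma .
\]
For $\tau\in\Z[\alpha]$, let $\hgt(\tau)$ be the absolute value of the coefficient of $\alpha$, and let $\bar\tau$ be the Galois conjugate.
We write $\langle y\rangle$ for the distance from $y$ to $\Z$.

\begin{lem}\label{lem_rotation}
There are a constant $C_0$ and bounded Lipschitz functions $w_\alpha\colon[0,\frac12]\times\R\to[0,\infty)$ such that:
\begin{enumerate}
\item $w_\alpha(\gamma,\cdot)$ is $(\alpha,\gamma)$-periodic and vanishes at $0$;
\item if $w_\alpha(\gamma,y)<\zeta\le\gamma/4$, then $|y-\tau|<\zeta$ for some $\tau\in\Z[\alpha]$ with $\hgt(\tau)\le C_0/\gamma$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(3)] every $(\alpha,\gamma)$-periodic function $u$ satisfies $u(\tau)=u(0)$ whenever $\tau\in\Z[\alpha]$ and $16\gamma\hgt(\tau)\le1$.
In particular, continuous $(\alpha,0)$-periodic functions are constant.
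\end{enumerate}
\end{lem}

\begin{proof}
On $[0,\frac12]\times\R/\Z$, with the sum of the two distances, allow a move between $(\gamma,y)$ and $(\gamma,y+\alpha)$ when $\langle y-\frac12\rangle\ge\gamma$.
Define chains and costs as in Definition \ref{def_chain}.
Let $w_\alpha(\gamma,y)$ be the infimum of the costs of chains from the set $\{y=0\}$ to $(\gamma,y)$.
This function is non-expansive and bounded, and it satisfies (1).

For (2), take a chain of cost less than $\zeta$, and attach to each of its points the net number $j$ of forward moves made so far.
The first coordinate of that point is within $\zeta$ of $\gamma$, and the second is within $\zeta$ of $j\alpha$.
So a move between $j$ and $j+1$ requires $\langle j\alpha-\frac12\rangle>\gamma-2\zeta\ge\gamma/2$.
If $n$ is the final value of $j$, then $|n|$ consecutive integers satisfy this inequality.
Since $\alpha$ has bounded partial quotients, it has a convergent whose denominator satisfies $4/\gamma<q\le C_0/\gamma$.
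Any $q$ consecutive multiples of $\alpha$ are within $1/q$ of $q$ equally spaced points of $\R/\Z$, so one of them is within $2/q<\gamma/2$ of $\frac12$.
Hence $|n|<q$, and (2) follows.

For (3), let $j\neq0$ and let $a$ be the integer nearest to $j\alpha$.
Then $1\le|a^2-j^2\alpha^2|\le4|j|\langle j\alpha\rangle$.
Consequently $\langle j\alpha-\frac12\rangle\ge\frac12\langle2j\alpha\rangle\ge1/(16|j|)$.
Thus $u(j\alpha)=u((j+1)\alpha)$ for all $j$ with $|j|\le\hgt(\tau)$, the case $j=0$ being clear.
\end{proof}

We now specify the arithmetic problem.
For $i\ge1$, run the $i$-th program with a request for an approximation with error at most $2^{-i-3}$.
If it halts with a rational number, enumerate the open interval of radius $2^{-i-2}$ around that number.
The union $U$ of these intervals is a \emph{singular cover} \cite{KL}: it contains every computable real number and has measure at most $1/2$.
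By compactness of closed intervals, the set
\[
E:=\Big\{(n_1,n_2)\in\N^2:\ n_2>0,\ \Big[\frac{n_1-2}{n_2},\frac{n_1+2}{n_2}\Big]\subseteq U\Big\}
\]
is recursively enumerable, where $\N=\{0,1,\dots\}$.

The nine unknowns theorem \cite{Jones} states that every recursively enumerable set of positive integers is the set of positive parameters for which some polynomial equation with integer coefficients, in one parameter and nine unknowns, has a solution in $\N^9$.
Using a polynomial pairing function, we obtain $P\in\Z[n_1,\dots,n_{11}]$ such that $E$ is the projection of the set of zeros of $P$ in $\N^{11}$.

Fix an integer $\nu>\max\{4,\deg P\}$, and write $\mu:=\delta^\nu$ for $\delta\ge0$.
Let $z=(z_{\alpha,l})\in\R^{24}$ be indexed by $\alpha\in\{\sqrt2,\sqrt3\}$ and $0\le l\le11$.
Given a positive integer $M$ and a rational $\delta_0\in(0,10^{-4}]$, consider the points $(\delta,z,x)\in(0,\delta_0]\times\R^{24}\times[0,1]$ for which there are real numbers $\xi_l\in[0,1/\delta]$ and integers $0\le j_l<M$, for $1\le l\le11$, such that, with $n_l:=M\xi_l+j_l$,
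\begin{equation}\label{eq_Z}
\mu\le z_{\alpha,0}\le100\mu,\qquad |z_{\alpha,l}-\xi_lz_{\alpha,0}|\le\mu^2,\qquad P(n)=0,\qquad |n_2x-n_1|\le1 .
\end{equation}
Let $Z$ be the closure of this set.
It is compact and effective, and taking the closure adds only points with $\delta=0$.
On $Z$ we have $|z_{\alpha,l}|\le101\,\delta^{\nu-1}\le1$.

Angles are not semialgebraic functions of rotations, so we need a change of variable.
For a rational $\lambda\in(0,1]$, to be chosen later, let $\theta(t):=\arctan(\lambda t)/\lambda$.
On $[-1,1]$ we have $\frac12\le\theta'\le1$ and $|\theta(t)-t|\le|t|^3$.
Put
\[
\gamma_{\alpha,0}:=\theta(\mu),\qquad \gamma_{\alpha,l}:=\theta(\mu\delta)\quad(1\le l\le11).
\]

\begin{lem}\label{lem_arithmetic}
The constants $M$ and $\delta_0$ can be chosen, independently of $\lambda$, so that the following hold.
\begin{enumerate}
\item If $(\delta,z,x)\in Z$ and $w_\alpha(\gamma_{\alpha,l},\theta(z_{\alpha,l}))<\mu^2$ for all $\alpha$ and $l$, then $[x,x+\mu^2]\subseteq U$.
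\item For every $x_0\in U\cap[0,1]$ there are $\delta>0$ and $z$ such that $(\delta,z,x)\in Z$ for all $x\in[0,1]$ near $x_0$, and each $\theta(z_{\alpha,l})$ is an element $\tau\in\Z[\alpha]$ with $16\gamma_{\alpha,l}\hgt(\tau)\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1) we necessarily have $\delta>0$.
Since $\delta\le10^{-4}$ and $\nu\ge5$, we have $\mu^2\le\gamma_{\alpha,l}/4$ and $|\theta(z_{\alpha,l})-z_{\alpha,l}|\le\mu^2$.
Lemma \ref{lem_rotation}(2) gives $\tau_{\alpha,l}\in\Z[\alpha]$ with
\[
|\tau_{\alpha,l}-z_{\alpha,l}|\le2\mu^2,\qquad |\bar\tau_{\alpha,0}|=O(1/\mu),\qquad |\bar\tau_{\alpha,l}|=O(1/(\mu\delta)),
\]
where the implied constants are absolute.
In particular $\mu/2\le\tau_{\alpha,0}\le101\mu$, and $\tau_{\alpha,0}\bar\tau_{\alpha,0}$ is a non-zero integer bounded by an absolute constant.
We choose $M$ divisible by all non-zero integers within this bound.
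Then
\[
\beta_{\alpha,l}:=M\tau_{\alpha,l}/\tau_{\alpha,0}\in\Z[\alpha]\qquad(1\le l\le11).
\]
From now on the implied constants may depend on $M$ and $P$, and $\delta_0$ is taken small in terms of them.

By \eqref{eq_Z}, $\beta_{\alpha,l}=M\xi_l+O(\mu/\delta)$, so $|\beta_{\alpha,l}|=O(1/\delta)$.
Since $|\bar\tau_{\alpha,0}|\ge1/(101\mu)$, also $|\bar\beta_{\alpha,l}|=O(1/\delta)$.
The difference $\beta_{\sqrt2,l}-\beta_{\sqrt3,l}$ is an algebraic integer of $\Q(\sqrt2,\sqrt3)$.
It is $O(\mu/\delta)$, and its other three conjugates are $O(1/\delta)$.
Its norm is therefore an integer of size $O(\mu/\delta^4)=O(\delta)$, and must vanish.
Thus $\beta_{\sqrt2,l}=\beta_{\sqrt3,l}$ lies in $\Z[\sqrt2]\cap\Z[\sqrt3]=\Z$.

The integers $n_l':=\beta_{\sqrt2,l}+j_l$ satisfy $n_l'=n_l+O(\mu/\delta)$, so they are non-negative.
By the mean value theorem, $|P(n')|=O(\delta^{1-\deg P}\mu/\delta)=O(\delta)$.
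Hence $P(n')=0$ and $(n_1',n_2')\in E$.
For $x'\in[x,x+\mu^2]$ we have $|n_2'x'-n_1'|\le1+O(\mu/\delta)\le2$, so $x'\in U$.

For (2), take a large integer $n_2$ and let $n_1:=\lfloor n_2x_0\rfloor$.
Then $(n_1,n_2)\in E$ and $|n_2x_0-n_1|<1$.
Complete this pair to a zero $n\in\N^{11}$ of $P$, and write $n_l=M\xi_l+j_l$ by division with remainder.
Let $\delta>0$ be small, and in particular $\delta\xi_l\le1$ for all $l$.
The units $\sqrt2-1$ and $2-\sqrt3$ lie in $(\frac14,1)$, so each ring $\Z[\alpha]$ has a unit $u_\alpha\in[16\mu,64\mu]$.
As $\bar u_\alpha=\pm1/u_\alpha$, we have
\[
\hgt(u_\alpha)=\frac{|u_\alpha-\bar u_\alpha|}{2\alpha}\le\frac1{u_\alpha}\le\frac1{16\mu}.
\]
Define $z$ by $\theta(z_{\alpha,0})=u_\alpha$ and $\theta(z_{\alpha,l})=\xi_lu_\alpha$.
The required bounds on the heights follow from $\theta(t)\le t$ for $t\ge0$.
With $n$ fixed, the coordinates of $z$ differ from $u_\alpha$ and $\xi_lu_\alpha$ by $O(\mu^3)$ as $\delta\to0$.
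So \eqref{eq_Z} holds for small $\delta$ and all $x$ near $x_0$.
\end{proof}

\subsection{The main construction}

We will join two nearby points of a curve in $G$ by a path along which the $24$ numbers $\theta(z_{\alpha,l})$ are tested one after another.

Choose vectors $v_1,\dots,v_{26}\in V$ with rational coordinates, linearly independent modulo the tangent space of $\p_0G$ at $\p_0$.
For $b\in\R^{26}$ and $g\in G$ put
\[
[b,g]:=\Big(\p_0+\sum_ib_iv_i\Big)g,\qquad\text{so that }[b,g]g'=[b,gg'].
\]
This map is an immersion at $(0,\id)$, and hence bi-Lipschitz near that point.
Consider the smooth effective curve $\Gamma(t):=h_1(\arctan t)\,h_2(\arctan t)$.
Its velocity at $0$ is parallel to none of the vectors $h_j'(0)$; this is where we use $m\ge2$.
By the inverse function theorem there are smooth functions $c_j(t,t')$, defined near the origin and vanishing for $t'=0$, with
\[
\Gamma(t+t')=\Gamma(t)\,h_1(c_1(t,t'))\cdots h_m(c_m(t,t')).
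\]
The maps $h_j(c_j(t,t'))$ are effective, since they come from a local inverse of the multiplication map on a product of effective arcs.

Let $(\eps,\delta,z,x)$ range over $[0,\lambda]\times Z$, and put
\[
b:=\eps\,(1,\delta,z)\in\R^{26},\qquad \eta:=\eps\mu^2 .
\]
Number the pairs $(\alpha,l)$ by $i=1,\dots,24$, and write $\alpha_i$, $z_i$ and $\gamma_i$ accordingly.
Define elements of $G$ by $q_0:=\Gamma(\lambda x)$ and $q_k:=q_{k-1}h^{(k)}(\lambda y_k)$ for $1\le k\le48+m$, according to the following table.
\[
\begin{array}{l|c|c|c}
k & h^{(k)} & y_k & (\alpha^{(k)},\gamma^{(k)})\\ \hline
2i-1\quad(1\le i\le24) & h_1 & \theta(z_i) & (\alpha_i,\gamma_i)\\
2i\quad(1\le i\le24) & h_1 & -\theta(z_i) & (\sqrt2,0)\\
48+j\quad(1\le j\le m) & h_j & c_j(\lambda x,\lambda\eta)/\lambda & (\sqrt2,0)
\end{array}
\]
Thus $q_{2i}=\Gamma(\lambda x)$ for $i\le24$, and $q_{48+m}=\Gamma(\lambda(x+\eta))$.
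For small $\lambda$ we have $|y_k|\le1$, because $c_j(t,t')=O(|t'|)$ and $\eta\le\lambda$.
The sheets are
\begin{align*}
A_0&:=\{[b',\Gamma(\lambda x')]:\ |b'|_\infty\le\lambda,\ 0\le x'\le2\},\\
A_k&:=\{[b,\,q_{k-1}h^{(k)}(\lambda y)]:\ (\eps,\delta,z,x)\in[0,\lambda]\times Z,\ |y|\le3\}.
\end{align*}
There are three kinds of gluing:
\begin{itemize}
\item for $k\ge1$, the sheet $A_k$ is glued to itself by $h^{(k)}(\lambda)$, on the points with $-3\le y\le2$;
\item for $k\ge1$, the sheet $A_k$ is glued to itself by $h^{(k)}(\lambda\alpha^{(k)})$, on the points with $|y|\le\frac12-\gamma^{(k)}$;
\item for $k\ge0$, the sheet $A_k$ is glued to $A_{k+1}$ by the identity, on the points $[b,q_k]$, where $A_{49+m}$ means $A_0$.
\end{itemize}
All these sets are compact.
They are effective, because $h_1(\lambda\theta(t))=h_1(\arctan\lambda t)$ is an effective function of $t$, and the arcs described by $(\cos\lambda y,\sin\lambda y)$ have endpoints that are effective functions of $\delta$.
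The size of the system is $O(\lambda)$, while the numbers of sheets and gluings do not depend on $\lambda$.

\begin{prop}\label{prop_system}
For sufficiently small $\lambda$, this gluing system has the following properties.
\begin{enumerate}
\item For every solution, the function $x\mapsto f_0([0,\Gamma(\lambda x)])$ on $[0,1]$ is constant near each point of $U\cap[0,1]$.
\item There is a non-negative Lipschitz solution for which this function is $f(x)$, the Lebesgue measure of $[0,x]\setminus U$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $x_0\in U\cap[0,1]$.
Take $\delta$ and $z$ from Lemma \ref{lem_arithmetic}(2), valid on an interval $J$ that is a neighbourhood of $x_0$ in $[0,1]$.
For $x\in J$ and $0<\eps\le\lambda$, the function
\[
y\mapsto f_k([b,q_{k-1}h^{(k)}(\lambda y)])
\]
extends to a continuous $(\alpha^{(k)},\gamma^{(k)})$-periodic function.
By Lemma \ref{lem_rotation}(3), it takes the same value at $0$ and at $y_k$.
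Following the gluings of the third kind, we get
\[
f_0([b,\Gamma(\lambda x)])=f_0([b,\Gamma(\lambda(x+\eta))])\qquad\text{for all }x\in J.
\]
Given $x<x'$ in $J$, apply this identity $\lfloor(x'-x)/\eta\rfloor$ times and let $\eps\to0$.
Then $b\to0$ and $\eta\to0$, and (1) follows from the continuity of $f_0$.

For (2), note that $f$ is non-decreasing and non-expansive on $[0,2]$.
Put $W_0:=0$ and $W_i:=\sum_{j\le i}w_{\alpha_j}(\gamma_j,\theta(z_j))$.
Set $f_0([b',\Gamma(\lambda x')]):=f(x')$.
On the other sheets, in terms of their parameters, set
\begin{align*}
f_{2i-1}&:=\min\{f(x+\eta),\ f(x)+\eps W_{i-1}+\eps\,w_{\alpha_i}(\gamma_i,y)\},\\
f_{2i}&:=\min\{f(x+\eta),\ f(x)+\eps W_i\},\\
f_{48+j}&:=f(x+\eta).
\end{align*}

We first check that these are well-defined Lipschitz functions of the point of the sheet.
For two choices of the parameters we have
\[
\eps\,|(\delta,z)-(\tilde\delta,\tilde z)|_\infty\le2\,|b-\tilde b|_\infty .
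\]
Hence $\eps$ times a bounded Lipschitz function of $(\delta,z,y)$ is a Lipschitz function of $(b,y)$.
This applies to $\eta$, to $\eps W_i$ and to $\eps w_{\alpha_i}(\gamma_i,y)$.
So $f_{2i-1}$ is a Lipschitz function of $(b,x,y)$, while $f_{2i}$ and $f_{48+j}$ are Lipschitz functions of $(b,x)$.
For small $\lambda$, both $b$ and $g$ are Lipschitz functions of a point $[b,g]$ of a sheet, and hence so is $\eta$.
Moreover, for each $j$ the map
\[
(t,t',t'')\mapsto\big(t',\ \Gamma(t)\,h_1(c_1(t,t'))\cdots h_{j-1}(c_{j-1}(t,t'))\,h_j(t'')\big)
\]
is an immersion at the origin, because $\Gamma'(0)$ and $h_j'(0)$ are linearly independent.
It is therefore bi-Lipschitz near the origin.
We use it with $t=\lambda x$ and $t'=\lambda\eta$, taking $j=1$ for the first $48$ sheets.
It shows that $x$ is a Lipschitz function on every sheet, and that $y$ is one on $A_{2i-1}$.
In the same way $x'$ is a Lipschitz function on $A_0$.

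The gluings of the first two kinds are respected, by Lemma \ref{lem_rotation}(1).
Those of the third kind are respected by construction, except possibly the one between $A_{48}$ and $A_{49}$, which requires
\[
f(x+\eta)\le f(x)+\eps W_{24}.
\]
If $W_{24}\ge\mu^2$, this holds because $f(x+\eta)-f(x)\le\eta=\eps\mu^2$.
Otherwise Lemma \ref{lem_arithmetic}(1) gives $[x,x+\eta]\subseteq U$, so $f(x+\eta)=f(x)$.
\end{proof}

\subsection{Failure of universal approximation}

We call a function \emph{o-minimal} if it is definable in some o-minimal expansion of the real field.
By \cite{Wilkie}, this includes every finite network built from semialgebraic operations and the exponential function, whatever its real weights.
Examples are networks with ReLU, pooling, sigmoid and softmax layers.
We only need the monotonicity theorem \cite{vdD}: the domain of an o-minimal function of one variable splits into finitely many points and intervals, on each of which the function is constant or strictly monotone.

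\begin{thm}\label{thm_obstruction}
Assume that $\dim G\ge2$, that some point of $V$ has finite stabilizer and that $\dim V\ge\dim G+26$.
Then there are an effective triple $(\Phi,\Phi',S)$, with $S$ finite and contained in any prescribed neighbourhood of $\id$, and computable points $\psi_0,\psi_1\in\Phi'$ in the same $G$-orbit, such that:
\begin{enumerate}
\item some P-GENEO $F\in\F$ satisfies $F(\psi_0)=0$ and $F(\psi_1)=1$;
\item $H(\psi_0)=H(\psi_1)$ for every continuous invariant function $H\colon\Phi'\to\R$ that is computable, or o-minimal, or the restriction of a $C^1$ function.
\end{enumerate}
In particular, every such $H$ is at uniform distance at least $1/2$ from $F$.
\end{thm}

\begin{proof}
Choose $\lambda$ so small that both Proposition \ref{prop_system} and Lemma \ref{lem_placement} apply.
We obtain an effective triple and a smooth effective curve $\iota(x):=\p_0\Gamma(\lambda x)\sigma_0$ in $\Phi'$, defined for $x\in[0,1]$.
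There is a non-negative Lipschitz invariant function $\widetilde F$ with $\widetilde F\circ\iota=f$.
Since $f(0)=0$ and $f(1)\ge1/2$, the function $\min\{1,2\widetilde F\}$ takes the values $0$ and $1$ at the ends of the curve.
We make it non-expansive by dilating $\Phi$, $\Phi'$ and $\iota$ by a large integer factor, which commutes with the action of $G$.
With $\psi_0:=\iota(0)$ and $\psi_1:=\iota(1)$, this proves (1).

Let $H$ be as in (2), and put $u:=H\circ\iota$.
By Proposition \ref{prop_system}(1), $u$ is constant near each point of $U\cap[0,1]$, and this set is dense in $[0,1]$.
If $u$ is $C^1$, its derivative vanishes identically.
If $u$ is o-minimal, it is strictly monotone on no interval, so it is piecewise constant and therefore constant by continuity.

Finally, assume that $H$ is computable.
Then so is $u$.
Suppose that $u(0)\ne u(1)$.
If $u$ takes different values at the ends of a dyadic interval, the same holds for one of its halves, and we find such a half by evaluating $u$ with increasing accuracy.
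Repeating this, we compute a nested sequence of intervals.
Their common point is computable, and $u$ is not constant in any neighbourhood of it.
This is impossible, because $U$ contains every computable number.
\end{proof}

\begin{ex}
The theorem applies to translations acting on trigonometric polynomials of degree at most $3$ in each of two variables, where $\dim V=49$.
The proof then gives translation vectors with coordinates in $\Q(\sqrt2,\sqrt3)$.
It also applies to rotations acting on polynomials of degree at most $5$ on $S^2$, where $\dim V=36$.
\end{ex}

Each single P-GENEO can of course be approximated by networks that violate the constraint slightly.
The next result shows that this does not restore the computational content of compactness.

\begin{cor}\label{cor_nets}
For the triple of Theorem \ref{thm_obstruction}, no algorithm performs either of the following tasks, given a rational $\eps>0$:
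\begin{enumerate}
\item to output finitely many computable functions on $\Phi'$, invariant or not, forming a set within Hausdorff distance $\eps$ of $\F$;
\item to output an integer $n\ge1$ such that every non-expansive $H\colon\Phi'\to[0,1]$ with $|H(\p s)-H(\p)|\le1/n$ on $\Phi\times S$ is within $\eps$ of $\F$.
\end{enumerate}
\end{cor}

\begin{proof}
The function
\[
F_*(\p):=\min\{1,d(\psi_0,\p)\}=\max_{F\in\F}|F(\p)-F(\psi_0)|
\]
is a P-GENEO that separates $\psi_0$ from $\psi_1$, so it is not computable.
An algorithm for (1) would compute the maximum to within $2\eps$.
For (2), consider
\[
H_n(\p):=\min\Big\{1,\ \min_{0\le k\le n}\big(d^{(k)}(\psi_0,\p)+k/n\big)\Big\}.
\]
These functions are non-expansive and are given by explicit first-order formulas, so they are computable uniformly in $n$.
A move changes $H_n$ by at most $1/n$, and we have $H_n(\psi_0)=0$ and $H_n\ge F_*$.
If $H_n$ is within $\eps$ of $\F$, then $H_n\le F_*+2\eps$.
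So an algorithm for (2) would also compute $F_*$.
\end{proof}

We now drop the assumptions of this section and combine the two directions.

\begin{cor}\label{cor_dichotomy}
For $G$ and $V$ as in Section 3, the following are equivalent, where \textup{(2)--(5)} are required for all effective triples in all the spaces $V^n$:
\begin{enumerate}
\item $\dim G\le1$;
\item the smooth P-GENEOs are dense in $\F$;
\item the semialgebraic P-GENEOs are dense in $\F$;
\item the computable P-GENEOs are dense in $\F$;
\item some algorithm outputs, for every rational $\eps>0$, a finite $\eps$-net of $\F$ made of computable P-GENEOs.
\end{enumerate}
\end{cor}

\begin{proof}
Theorems \ref{thm_density} and \ref{thm_algorithm} show that (1) implies the other statements.
For large $n$ we have $\dim V^n\ge\dim G+26$, and an $n$-tuple spanning $V$ has trivial stabilizer.
So, if $\dim G\ge2$, Theorem \ref{thm_obstruction} applies to $V^n$ and contradicts each of (2)--(5).
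\end{proof}

\begin{rem}\label{rem_outputs}
The same conclusions hold for operators whose outputs transform with the input.
Let $G$ act linearly and isometrically on a second finite-dimensional normed space, and let $Y$ be a non-empty compact invariant subset of it.
Assume that the action, the norm and $Y$ are effective.
In Example \ref{ex_spaces} we may take $Y=X$.
Let $\Psi=\Psi'$ be the set of non-expansive functions $Y\to[0,1]$, and let $T(s)(y):=ys^{-1}$.
Then $F$ is a P-GENEO with respect to $T$ exactly when $(\p,y)\mapsto F(\p)(y)$ is non-expansive for the sum of the two norms and invariant for $(\Phi\times Y,\Phi'\times Y,S)$.
Smoothness and the other properties of $F$ refer to this function.

Section \ref{sec_approximation} uses only that the norm is effective and $G$-invariant, so it applies without change.
In the other direction, the operator of Theorem \ref{thm_obstruction}(1) can be regarded as one with constant outputs.
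If a computable or o-minimal P-GENEO $H$ were at distance less than $1/2$ from it, the function $\p\mapsto\max_yH(\p)(y)$ would contradict Theorem \ref{thm_obstruction}(2).
In the $C^1$ case we use instead the average of $H(\p)(y_0g)$ over $g\in G$, for a fixed $y_0\in Y$.
\end{rem}

\section{Conclusions}

We have determined for which compact groups the finite approximations provided by the compactness theorem of \cite{FFQT} can always be realized on semialgebraic data.
In dimension at most one, P-GENEOs are approximated by explicit operators that satisfy the constraint exactly, and finite nets can be computed.
The same is true in every dimension when an open set of transformations is admissible.
From dimension two on, finitely many small transformations can allow a distinction that no smooth, o-minimal or computable operator respecting them is able to make.

The data sets of Theorem \ref{thm_obstruction} are built for this purpose, and we do not claim that they are typical.
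They show that any general approximation theorem for partial equivariance needs a hypothesis beyond compactness and a finite description of the data.
The proof of Theorem \ref{thm_density} provides one for smooth approximation, valid in every dimension: the convergence of $d_r$ to $d$.
We have not estimated the number of templates or the running time of the algorithm, and it would be useful to do so.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BFGQ} M.~G.~Bergomi, P.~Frosini, D.~Giorgi and N.~Quercioli, Towards a topological--geometrical theory of group equivariant non-expansive operators for data analysis and machine learning, \emph{Nature Machine Intelligence} 1 (2019), 423--433.

\bibitem{BBBFQ} G.~Bocchi, S.~Botteghi, M.~Brasini, P.~Frosini and N.~Quercioli, On the finite representation of linear group equivariant operators via permutant measures, \emph{Ann. Math. Artif. Intell.} 91 (2023), 465--487.

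\bibitem{BBI} D.~Burago, Y.~Burago and S.~Ivanov, \emph{A Course in Metric Geometry}, American Mathematical Society, 2001.

\bibitem{CIMP} J.~Cahill, J.~W.~Iverson, D.~G.~Mixon and D.~Packer, Group-invariant max filtering, arXiv:2205.14039.

\bibitem{CFQ} F.~Conti, P.~Frosini and N.~Quercioli, An algebraic representation theorem for linear GENEOs in machine learning, arXiv:2601.03910.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DG} N.~Dym and S.~J.~Gortler, Low dimensional invariant embeddings for universal geometric learning, arXiv:2205.02956.

\bibitem{DLS} N.~Dym, H.~Lawrence and J.~W.~Siegel, Equivariant frames and the impossibility of continuous canonicalization, \emph{International Conference on Machine Learning}, 2024.

\bibitem{FFQT} L.~Ferrari, P.~Frosini, N.~Quercioli and F.~Tombari, A topological model for partial equivariance in deep learning and data analysis, arXiv:2308.13357.

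\bibitem{GLP} D.~Gaboriau, G.~Levitt and F.~Paulin, Pseudogroups of isometries of $\R$ and Rips' theorem on free actions on $\R$-trees, \emph{Israel J. Math.} 87 (1994), 403--428.

\bibitem{HT} P.~Hieronymi and M.~Tychonievich, Interpreting the projective hierarchy in expansions of the real line, \emph{Proc. Amer. Math. Soc.} 142 (2014), 3259--3267.

\bibitem{HBB} J.~Hume, J.~Bamberger and M.~Bronstein, Symmetry slippage in equivariant ML: creation, computation, and corrections, arXiv:2611.36912.

\bibitem{IJP} A.~Ibort, M.~Jimenez-Vazquez and J.~M.~Perez-Pardo, Theory for groupoid equivariant neural networks: an approach for steerable CNNs on bounded domains, arXiv:2609.25987.

\bibitem{Jones} J.~P.~Jones, Universal Diophantine equation, \emph{J. Symbolic Logic} 47 (1982), 549--571.

\bibitem{KKYL} H.~Kim, Y.~Kim, H.~Yang and J.~Lee, Variational partial group convolutions for input-aware partial equivariance of rotations and color-shifts, \emph{International Conference on Machine Learning}, 2024.

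\bibitem{KL} G.~Kreisel and D.~Lacombe, Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement ouverts ou ferm\'es, \emph{C. R. Acad. Sci. Paris} 245 (1957), 1106--1109.

\bibitem{McShane} E.~J.~McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{Myers} D.~Myers, Nonrecursive tilings of the plane. II, \emph{J. Symbolic Logic} 39 (1974), 286--294.

\bibitem{PT} M.~Petrache and S.~Trivedi, Approximation-generalization trade-offs under (approximate) group equivariance, \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{Richardson} D.~Richardson, Some undecidable problems involving elementary functions of a real variable, \emph{J. Symbolic Logic} 33 (1968), 514--520.

\bibitem{RL} D.~W.~Romero and S.~Lohit, Learning partial equivariances from data, \emph{Advances in Neural Information Processing Systems}, 2022.

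\bibitem{SHLSD} J.~W.~Siegel, S.~Hordan, H.~Lawrence, A.~Syed and N.~Dym, Quantitative approximation rates for group equivariant learning, arXiv:2602.20370.

\bibitem{Weihrauch} K.~Weihrauch, \emph{Computable Analysis}, Springer, 2000.

\bibitem{Wilkie} A.~J.~Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\bibitem{Yarotsky} D.~Yarotsky, Universal approximations of invariant maps by neural networks, \emph{Constr. Approx.} 55 (2022), 407--474.

\end{thebibliography}

\end{document}
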